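# Sensor strength and the relative value function in ergodic control with partial observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dynamic programming for ergodic control of a partially observed diffusion rests on a bound, uniform in the discount, for differences of discounted values. We study how this bound depends on the amplitude $H$ of the observation function, for diffusions with identity diffusion matrix and a bounded, Lipschitz, inward drift. For every such diffusion, some sensor and some estimation cost with values in $[0,1]$ force the bound to be at least of order $(H/\log H)^2$. For scalar diffusions whose drift is uncontrolled, or has a continuous and strictly negative slope under every control, this order is also an upper bound for all sensors and all costs with values in $[0,1]$. Examples show faster growth when the slope of a controlled drift may vanish, and in dimension five or more.

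## 1. Introduction

Borkar (2003) approaches ergodic control with partial observations through the estimate

$$|V_\alpha(\pi)-V_\alpha(\nu)|\le \bar K\Big(\int w\,d\pi+\int w\,d\nu\Big), \tag{1}$$

where $V_\alpha$ is the discounted value function, $w$ is a Liapunov function, and $\bar K$ does not depend on the discount. Borkar and Budhiraja (2004) carry the method further. For diffusions, the pseudo-atom argument builds $\bar K$ from a bound on the cost, the Liapunov condition and Gaussian estimates for the state. The observation function $h$ does not enter.

We show that it must enter, and determine how for a class of scalar diffusions. Throughout, the diffusion matrix is the identity and the drift is bounded, Lipschitz and inward at infinity. Costs lie in $[0,1]$ and may depend on an estimate of the state announced by the controller. For sensors with $|h|\le H$ we prove the following.

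- For every such drift, in every dimension, the worst case value of $\bar K$ is at least $c(H/\log H)^2$. It is unbounded in $H$ even for one fixed smooth cost (Theorem 3.1).
- In dimension one, under the monotonicity condition (M) of Section 4, it is at most $C(H/\log H)^2$ (Theorem 5.1). This covers all uncontrolled drifts, and controlled drifts such as $u-2\tanh x$ with $|u|\le1$.
- A controlled scalar drift that is merely nonincreasing can give $cH^2/\log H$. An odd uncontrolled drift in dimension $d\ge3$ gives at least $c(H/\log H)^{d-2}$ (Theorems 6.1 and 6.2).

These results do not contradict (1) for a fixed sensor. They exclude any proof of it that ignores the sensor. In the pseudo-atom argument the two states have the same law after coupling, but the two state–control pairs need not, because the control uses the observations of only one copy. A gap in the finite state argument of Borkar (2000a) was reported and corrected in Borkar (2007).

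The vanishing discount limit for scalar diffusions with a fixed sensor is studied in Borkar (2000b). In discrete time, span bounds are due to Platzman (1980), Hsu et al. (2006) and Hsu (2026) for finite state spaces, and to Demirci et al. (2024) for compact ones. From the finite state work we take the idea of comparing extremal beliefs by concavity. Discrete time filters forget at a rate independent of the sensor under mixing conditions (Atar and Zeitouni, 1997; Chigansky and Liptser, 2004), whereas a noiseless sensor with a symmetry can prevent forgetting (Kaijser, 1975). Our main lower bound needs no symmetry of the dynamics. We know of no earlier sharp estimate of the dependence on $H$.

Section 2 describes the problem and Section 3 proves the lower bound. Section 4 couples two paths given the observations. Section 5 uses this coupling to prove the upper bound, and Section 6 contains the examples.

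## 2. The control problem

The state $X(\cdot)$ in $\mathbb R^d$ and the observation $Y(\cdot)$ in $\mathbb R^r$ satisfy

$$dX=m(X,Z)\,dt+dB_1,\qquad dY=h(X)\,dt+dB_2, \tag{2}$$

with $X(0)=X_0$, $Y(0)=0$ and independent standard Brownian motions $B_1,B_2$. The action space $U$ is compact metric, and:

- $m:\mathbb R^d\times U\to\mathbb R^d$ is bounded, continuous and $L$-Lipschitz in $x$, with $L\ge1$;
- $h$ belongs to $C_b^2(\mathbb R^d;\mathbb R^r)$;
- the running cost $k:\mathbb R^d\times U\to[0,1]$ is continuous.

Controls are relaxed, with $m$ and $k$ extended linearly to probability measures on $U$. We always assume

$$\limsup_{|x|\to\infty}\ \sup_u\ \langle m(x,u),x\rangle/|x|<0. \tag{3}$$

The letters $c,C$ denote positive constants that may depend on $m$, but not on $h$, $k$, the discount or the control.

Let $\mathscr L_u=\frac12\Delta+m(\cdot,u)\cdot\nabla$ and $w(x)=\exp(c_0\sqrt{1+|x|^2})$. For small $c_0>0$, (3) gives $\mathscr L_uw^j\le C-cw^j$ for $j=1,4$. Hence, under every control,

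$$E[w^j(X(t))]\le e^{-ct}E[w^j(X_0)]+C\min(t,1). \tag{4}$$

In particular, the stability hypotheses of Borkar (2003, Section 4) hold.

We use the wide sense admissible controls of Fleming and Pardoux (1982). Put $\mathscr Y_t=\sigma(Y(s),Z(s),s\le t)$. Under a reference measure $P_0$, the process $Y$ is a $\{\mathscr Y_t\}$-Brownian motion and $(Y,Z)$ is independent of $(X_0,B_1)$. The actual law $P^\pi$, for initial law $\pi$, has density

$$\Lambda_t(X)=\exp\Big(\int_0^t\langle h(X),dY\rangle-\tfrac12\int_0^t|h(X)|^2ds\Big)$$

up to time $t$. We write $P^x$ when $\pi=\delta_x$. Given $\mathscr Y_s$, the control shifted by $s$ is again admissible.

Write $\rho(f)=\int f\,d\rho$. Let $\mathscr M$ be the set of nonnegative measures with $\rho(w)<\infty$, and $\mathscr P_0$ the probability measures in it. The total variation norm is $\|\cdot\|$, and $\|\zeta\|_w=|\zeta|(w)$. The unnormalized filter is

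$$\rho K_t(f)=\int\rho(dx)\,E_0^x[f(X(t))\Lambda_t(X)\mid\mathscr Y_t].$$

The filter started at $\pi$ is $\pi_t=\pi K_t/\|\pi K_t\|$, and $dP^\pi/dP_0=\|\pi K_t\|$ on $\mathscr Y_t$. Thus $E^\pi[G(\pi_t)]=E_0[G(\pi K_t)]$ for positively homogeneous $G$.

For $0<\alpha\le1$ and $\rho\in\mathscr M$, let

$$V_\alpha(\rho)=\inf_Z E_0\int_0^\infty e^{-\alpha s}\rho K_s(k(\cdot,Z(s)))\,ds .$$

This is an infimum of integrals of functions with values in $[0,1/\alpha]$. It is therefore positively homogeneous, superadditive and $1/\alpha$-Lipschitz. We use the standard facts that an optimal control exists and that

$$V_\alpha(\rho)\le E_0\Big[\int_0^te^{-\alpha s}\rho K_s(k(\cdot,Z(s)))\,ds+e^{-\alpha t}V_\alpha(\rho K_t)\Big] \tag{5}$$

for every control, with equality for all $t$ under an optimal one (Borkar, 1989, Chapter V; Borkar, 2003, Theorem 4.1 and Corollary 4.1).

For a function $V$ on $\mathscr P_0$, set

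$$\overline V=\sup_\pi[V(\pi)-\pi(w)],\qquad \underline V=\inf_\pi[V(\pi)+\pi(w)],\qquad \operatorname{sp}V=\max(\overline V-\underline V,0).$$

**Lemma 2.1.** *Let $V=V_\alpha$.*

(a) *Every control gives $V(\pi)\le t+E^\pi V(\pi_t)$. An optimal control gives $E^\pi V(\pi_t)\le V(\pi)+t$.*

(b) *If $\pi$ attains $\overline V$ or $\underline V$ to within $1$, then $\pi(w)\le C$.*

(c) *The least constant $\bar K$ in (1) satisfies $\bar K\le1+\operatorname{sp}V$ and $\operatorname{sp}V\le C\bar K+2$.*

**Proof.** Part (a) follows from (5) and $0\le V\le1/\alpha$. In either case of (b), part (a) with $t=1$ gives $\pi(w)\le2+E^\pi\pi_1(w)$, and (4) applies. The first inequality in (c) is immediate. For the second, apply (1) to two laws as in (b). □

We may thus work with the span. We shall also consider measurable solutions $(\hat V,\tilde V,\gamma)$ of the dynamic programming inequalities of Borkar (2003),

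$$\hat V\le\mathscr T_t\hat V-\gamma t,\qquad \tilde V\ge\mathscr T_t\tilde V-\gamma t,\qquad t>0, \tag{6}$$

where $\mathscr T_tV(\pi)=\inf_ZE^\pi[\int_0^tk(X,Z)\,ds+V(\pi_t)]$. Let $v_t(\pi)$ be the optimal cost on $[0,t]$ with discount rate $\alpha\ge0$.

**Lemma 2.2.** *If $\pi,\nu$ are supported in the closed unit ball, then*
$$v_t(\pi)-v_t(\nu)\le2\operatorname{sp}V_\alpha+C.$$
*For $\alpha=0$, the left side is at most $\operatorname{sp}\hat V+\operatorname{sp}\tilde V+C$ for any solution of (6).*

**Proof.** By (4) and (5),
$$v_t(\pi)\le\overline V_\alpha-e^{-\alpha t}\underline V_\alpha+C,\qquad v_t(\nu)\ge\underline V_\alpha-e^{-\alpha t}\overline V_\alpha-C.$$
Likewise, (6) gives $v_t(\pi)\le\gamma t+\operatorname{sp}\tilde V+C$ and $v_t(\nu)\ge\gamma t-\operatorname{sp}\hat V-C$. □

**Lemma 2.3.** *Fix a control and a deterministic $C^1$ path $\eta$ on $[0,t]$. The relative entropy of the law of $(X+\eta,Y,Z)$ under $P^x$, with respect to that of $(X,Y,Z)$ under $P^{x+\eta(0)}$, is at most $\frac12E^x\int_0^t(|\beta_1|^2+|\beta_2|^2)\,ds$, where*

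$$\beta_1=\dot\eta+m(X,Z)-m(X+\eta,Z),\qquad \beta_2=h(X)-h(X+\eta).$$

**Proof.** Weight $P_0$ by the stochastic exponential of $-\int\beta_1\,dB_1$. This preserves the law of $(Y,Z)$ and makes $X+\eta$ solve the state equation, with noise independent of $(Y,Z)$. Weight further by $\Lambda_t(X+\eta)$. The density of the resulting measure with respect to $P^x$ is the stochastic exponential of $-\int\beta_1\,dB_1-\int\beta_2\,dB_2$. Take the expectation of its logarithm. □

If $\mu$ has relative entropy $I$ with respect to $\mu'$, the Pinsker and Bretagnolle–Huber inequalities (Tsybakov, 2009, Section 2.4) state that

$$\|\mu-\mu'\|\le\sqrt{2I},\qquad \|\mu\wedge\mu'\|\ge\tfrac12e^{-I}. \tag{7}$$

Finally, adjoin to the action a coordinate $a\in[-\infty,\infty]$ that does not affect the drift. It will serve as an estimate. With this action space, define

$$\Sigma(H)=\sup\{\operatorname{sp}V_\alpha:\ r\ge1,\ \sup|h|\le H,\ 0\le k\le1,\ 0<\alpha\le1\}.$$

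Only the amplitude of $h$ is constrained here; the bounds on its derivatives are free.

## 3. The lower bound

We use the periodic sensor $H\phi$, where $\phi(x)=(\cos(2\pi x/\varepsilon),\sin(2\pi x/\varepsilon))$. A controller who knows the initial state can count periods and so follow the state. One who does not must learn the missing multiple of $\varepsilon$ from the drift, which takes a time of order $\varepsilon^{-2}$. The first step is an elementary form of the familiar rarity of cycle slips in phase tracking (Viterbi, 1966).

**Lemma 3.1.** *For each $M\ge1$ there is $C_0\ge1$ such that the following holds for large $H$ and $\varepsilon=C_0\log H/H$. Let $\xi$ be a real Itô process with diffusion coefficient bounded by $M$ and drift bounded by $M/\varepsilon$, and let $dY=H\phi(\xi)\,dt+dB_2$. There is a piecewise constant process $\hat\xi$, computed causally from $\xi(0)$ and $Y$, such that*

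$$P\big(|\hat\xi-\xi|\le\varepsilon/4\text{ on }[0,H^M]\big)\ge1-H^{-M}.$$

**Proof.** Put $\tau=\varepsilon/H$. Call $[j\tau,(j+1)\tau]$ regular if $|\xi-\xi(j\tau)|\le\varepsilon/20$ on it and the increment of $B_2$ over it has norm at most $\varepsilon/10$. The drift contributes at most $M/H=o(\varepsilon)$. By the exponential martingale inequality, an interval is irregular with probability at most $C\exp(-c\varepsilon^2/(M^2\tau))=CH^{-cC_0/M^2}$. At most $H^{M+2}$ intervals are involved. For large $C_0$, all of them are regular with the required probability.

On a regular interval, the increment of $Y/\varepsilon$ is within $\pi/10+1/10<1/2$ of $\phi(\xi(j\tau))$. Its argument therefore gives $\xi(j\tau)$ modulo $\varepsilon$, with error at most $\varepsilon/12$. Starting from $\xi(0)$, always choose the representative nearest to the previous estimate. By induction this is the correct one, since $\varepsilon/12+\varepsilon/20+\varepsilon/12<\varepsilon/2$. Use it as $\hat\xi$ on the next interval. The error there is at most $\varepsilon/12+\varepsilon/10$. □

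**Theorem 3.1.** *Let $d\ge1$ and let $m$ satisfy the assumptions of Section 2. Take $M=3$ in Lemma 3.1, $h(x)=H\phi(x_1)$ and $k=\ell(|x_1-a|)$. For large $H$ and all $\alpha\le H^{-2}$:*

(i) *If $\ell$ is continuous and nondecreasing, with $\ell=0$ on $[0,\varepsilon/4]$ and $\ell=1$ on $[\varepsilon/2,\infty]$, then $\operatorname{sp}V_\alpha\ge c(H/\log H)^2$.*

(ii) *If $\ell(s)=s^\beta/(1+s^\beta)$, then $\operatorname{sp}V_\alpha\ge c_\beta(H/\log H)^{2-\beta}$ for $0<\beta<2$, and $\operatorname{sp}V_\alpha\ge c\log H$ for $\beta=2$.*

*The same bounds hold for $\operatorname{sp}\hat V+\operatorname{sp}\tilde V$, for every solution of (6).*

**Proof.** Let $t\le(L\varepsilon)^{-2}$, so that $\alpha t\le1$. Use any constant control in the drift and announce the estimate of Lemma 3.1. This gives

$$v_t(\delta_0)\le t\,\ell(\varepsilon/4)+1. \tag{8}$$

Let $\pi$ be uniform on $\{j\varepsilon e_1:0\le j\le1/\varepsilon\}$, where $e_1$ is the first unit vector, and fix any control. For $4\le s\le t$, let $\theta$ be the largest multiple of $\varepsilon$ not exceeding $1/(L\sqrt s)$. Then
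$$\max\{\varepsilon,1/(2L\sqrt s)\}\le\theta\le1/2.$$
Apply Lemma 2.3 on $[0,s]$ with $\eta\equiv\theta e_1$. Here $\beta_2=0$ and $|\beta_1|\le L\theta$, so the relative entropy is at most $1/2$. By (7), the two laws have a common part of mass at least $1/2$. Also, $\ell(|y-a|)+\ell(|y+\theta-a|)\ge\ell(\theta/2)$ for all $y,a$. Hence, for a.e. $s$,

$$E^x k(X(s),Z(s))+E^{x+\theta e_1}k(X(s),Z(s))\ge\tfrac12\ell(\theta/2).$$

For at least a third of the atoms $x$ of $\pi$, the point $x+\theta e_1$ is also an atom. Summing over these gives $E^\pi k(X(s),Z(s))\ge\ell(\theta/2)/12$.

In case (i), take $t=(L\varepsilon)^{-2}$. Then $v_t(\pi)\ge c\varepsilon^{-2}$, while $v_t(\delta_0)\le1$. In case (ii), (8) gives

$$v_t(\pi)-v_t(\delta_0)\ge c\int_4^ts^{-\beta/2}ds-t\varepsilon^\beta-1,$$

and we take $t$ to be a sufficiently small multiple of $\varepsilon^{-2}$. Lemma 2.2 completes the proof. □

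## 4. Coupling given the observations

In this section and the next, $d=1$ and we assume:

**(M)** There is $F\in C^2(\mathbb R)$, with $F'$ bounded, such that $\psi(x,u)=-\mathscr L_uF(x)$ has the following property. For each $R$ there is $c_R>0$ with $\psi(x',u)-\psi(x,u)\ge c_R(x'-x)$ for all $u$ and $-R\le x<x'\le R$.

If $\partial m/\partial x$ is continuous and strictly negative, (M) holds with $F(x)=x$. It also holds for every uncontrolled drift. Indeed, let $f\propto\exp(2\int m)$ be the invariant density, let $\psi$ be $\tanh x$ minus its mean under $f$, and put $F'=-2f^{-1}\int_{-\infty}^x\psi f$. This is bounded by (3).

From now until the end of Section 5, $|h|\le H$ and

$$\varepsilon=\frac{\log H}{6H},\qquad \tau=\varepsilon/H,\qquad T=\varepsilon^{-2}.$$

Limits are taken as $H\to\infty$. Everything except $m$ may vary with $H$, so the $o(1)$ terms are uniform. The intervals $[j\varepsilon,(j+1)\varepsilon)$ are called cells, and $J_s$ is the cell containing $X(s)$.

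Under $P_0$, run two copies $X,X'$ of the state with the same control, independent Brownian motions and initial measure $\rho\otimes\rho'$. Condition on $\mathscr Y_t$ and weight by $\Lambda_t(X)\Lambda_t(X')$. This gives a random measure $Q_t$ on pairs of paths, with terminal marginal $\rho K_t\otimes\rho'K_t$. Let $\varsigma$ be the first meeting time. Write $(\rho\otimes\rho')N_t$ for the terminal marginal of $Q_t$ restricted to $\{\varsigma>t\}$.

For $(\rho,\rho')=(\pi,\nu)$, define $P^{\pi,\nu}$ by drawing $(Y,Z)$ from $P^\pi$ and then $(X,X')$ from the normalization of $Q_t$. Write $\rho\preceq\rho'$ if $\rho\otimes\rho'\ge\rho'\otimes\rho$ on $\{x<x'\}$. This is the likelihood ratio order.

The next lemma is the path switching argument of Karlin and McGregor (1959).

**Lemma 4.1.** *For $s\le t$, the restriction of $Q_t$ to $\{\varsigma\le s\}$ is invariant under exchanging the paths after $\varsigma$. Consequently:*

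(a) $\rho K_t\otimes\rho'K_t-\rho'K_t\otimes\rho K_t=(\rho\otimes\rho'-\rho'\otimes\rho)N_t$;

(b) $\rho\preceq\rho'$ *implies* $\rho K_t\preceq\rho'K_t$;

(c) $P^{\pi,\nu}(\varsigma\le t\mid\mathscr Y_t)\le\|\pi_t\wedge\nu_t\|$.

**Proof.** Given $(Y,Z)$ and the initial points, $\varsigma$ is a stopping time for the two driving Brownian motions. Exchanging their increments after $\varsigma$ preserves their joint law and exchanges the paths. The weight depends only on $h(X)+h(X')$ and $|h(X)|^2+|h(X')|^2$, so it is unchanged.

The terminal marginal on $\{\varsigma\le t\}$ is therefore symmetric, which gives (a). After normalization, its two marginals agree and are dominated by $\pi_t$ and $\nu_t$ respectively, which gives (c). Paths that do not meet keep their order, so (a) implies (b). □

Let $\kappa_s(x)$ be the law of $X_0$ given $X(s)=x$ and $\mathscr Y_s$. Such backward laws are used by Chigansky and Liptser (2004). Define

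$$\begin{aligned}\delta(s)&=E^\pi\big\|\kappa_s(X(s))-\operatorname{Law}(X_0\mid J_s,\mathscr Y_s)\big\|\\&=E^\pi\big\|\operatorname{Law}(X(s)\mid X_0,J_s,\mathscr Y_s)-\pi_s(\cdot\mid J_s)\big\|.\end{aligned}\tag{9}$$

Both expressions equal the mean distance between the law of $(X_0,X(s))$ given $(J_s,\mathscr Y_s)$ and the product of its marginals.

**Lemma 4.2.** *If $\pi(w)\le H^2$ and $t\ge1/H$, then $t^{-1}\int_0^t\delta(s)\,ds\to0$. The same holds for any translate of the partition into cells.*

**Proof.** For $x,x'$ in one cell, apply Lemma 2.3 on $[0,\tau]$ with $\eta(s)=(x'-x)(1-s/\tau)$. Since $\eta(\tau)=0$, the joint laws of $X(\tau)$ and $(Y,Z)|_{[0,\tau]}$ under $P^x$ and $P^{x'}$ have relative entropy at most

$$\tfrac\tau2\big[(H+L\varepsilon)^2+4H^2\big]\le3\varepsilon H=\tfrac12\log H. \tag{10}$$

By (7), their common part has mass at least $\theta=\frac12H^{-1/2}$.

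With $I$ denoting mutual information, put
$$i(s)=I(X_0;X(s),\mathscr Y_s),\qquad j(s)=I(X_0;X(s)\mid J_s,\mathscr Y_s).$$
The future is independent of $X_0$ given $(X(s),\mathscr Y_s)$, so $i$ is nonincreasing. As $E|X_0|\le C\log H$, the entropy of $J_0$ is at most $C\log H$. With (10), this gives $i(\tau)\le C\log H$.

If any two rows of a Markov kernel have a common part of mass at least $\theta$, the kernel contracts relative entropy by the factor $1-\theta$ (Del Moral et al., 2003). Apply this, given $(J_s,\mathscr Y_s)$, to the step from $s$ to $s+\tau$. By the chain rule,

$$i(s+\tau)\le I(X_0;J_s,\mathscr Y_s)+(1-\theta)j(s)=i(s)-\theta j(s),\qquad s\ge\tau .$$

Thus $\int_\tau^\infty j(s)\,ds\le\tau i(\tau)/\theta\le CH^{-3/2}\log^2H=o(t)$. Now use $\delta\le\min(2,\sqrt{2j})$, the Cauchy–Schwarz inequality and $\tau=o(t)$. □

**Lemma 4.3.** *Let $\pi(w),\nu(w)\le H^2$, $t\ge H^{1/4}$, $0<b\le1$ and $b\sqrt t\to\infty$. Suppose that $P^\pi$ and $P^\nu$ differ by $o(1)$ in total variation on $\mathscr Y_t$. Then*

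$$\frac1t\int_0^tP^{\pi,\nu}\big(\varsigma>t,\ |X(s)-X'(s)|>b\big)\,ds\to0 .$$

**Proof.** Under $P^\pi$ or $P^\nu$, Itô's formula for $F$ and (4) give
$$E\Big|\int_0^t\psi(X,Z)\,ds\Big|\le C(\log H+\sqrt t)\le C\sqrt t.$$
Under $P^{\pi,\nu}$, the law of $(X,Y,Z)$ is $P^\pi$, and that of $(X',Y,Z)$ is within $o(1)$ of $P^\nu$. Hence

$$\Xi=\frac1{bt}\Big|\int_0^t[\psi(X',Z)-\psi(X,Z)]\,ds\Big|\to0\quad\text{in probability}.$$

On $\{\varsigma>t\}$ the integrand has constant sign. On this event, the fraction of times at which $|X|\le R$ and $|X-X'|>b$ is therefore at most $\Xi/c_{R+1}$. By (4), the expected fraction of times at which $|X|>R$ is at most $o(1)+C/w(R)$. Let $H\to\infty$ and then $R\to\infty$. □

For $\rho,\rho'\in\mathscr M$, define

$$\Gamma(\rho,\rho')=\big(|\rho\otimes\rho'-\rho'\otimes\rho|(w\otimes w)\big)^{1/2}.$$

This is subadditive in each argument and is at most $\sqrt{2\rho(w)\rho'(w)}$.

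**Theorem 4.1.** *Assume $d=1$ and (M), and let $t/T\to\infty$. Then $P^{\pi,\pi}(\varsigma>t)\to0$ whenever $\pi(w)\le H^2$. Moreover, uniformly over controls and $\rho,\rho'\in\mathscr M$,*

$$E_0\,\Gamma(\rho K_t,\rho'K_t)\le o(1)\sqrt{\rho(w)\rho'(w)}. \tag{11}$$

**Proof.** Work under $P^{\pi,\pi}$, and let $J'_s$ be the cell of $X'(s)$. The variable
$$\chi=\operatorname{sgn}(X_0-X_0')\operatorname{sgn}(X(s)-X'(s))$$
equals $1$ on $\{\varsigma>s\}$. On $\{\varsigma\le s\}$, exchanging the paths reverses its sign and preserves the event $\{J_s=J_s'\}$. Hence $P(\varsigma>s,J_s=J'_s)=E[\chi;J_s=J'_s]$.

Given $\mathscr Y_t,X(s),X'(s)$, the initial points are independent with laws $\kappa_s(X(s))$ and $\kappa_s(X'(s))$. The conditional mean of $\chi$ would vanish if these laws were equal, so it is at most their distance. By (9),

$$P(\varsigma>s,\ J_s=J_s')\le2\delta(s).$$

Two points within $\varepsilon/3$ of each other share a cell of our partition or of its translate by $\varepsilon/2$. Average over $s\le t$. Lemma 4.2, together with Lemma 4.3 for $b=\varepsilon/3$, gives the first claim.

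For (11), normalize $\rho(w)=\rho'(w)=1$. The restriction $\bar\rho$ of either measure to $\{w>H\}$ has mass at most $1/H$. By (4), $E_0\bar\rho K_t(w)\le e^{-ct}+C/H$. By subadditivity and the Cauchy–Schwarz inequality, these restrictions contribute $o(1)$.

The remaining parts are both dominated by $2\pi$ for some probability $\pi$ on $\{w\le H\}$. By Lemma 4.1(a), they contribute at most

$$2\big(E^{\pi,\pi}[w(X(t))w(X'(t));\varsigma>t]\big)^{1/2}\le2\big(E^\pi w^4(X(t))\;P^{\pi,\pi}(\varsigma>t)\big)^{1/4}.$$

This tends to zero by (4) and the first claim. □

## 5. The upper bound

Theorem 4.1 compares two filters under one control. This is not yet enough, since different initial laws call for different controls, and a wrong control might destroy information. We handle this by an extremal argument.

Suppose, for a contradiction, that there is a sequence of data $(H,h,k,\alpha)$ with $H\to\infty$ and $\Omega/T\to\infty$, where $V=V_\alpha$ and $\Omega=\operatorname{sp}V$. Fix this sequence and put $t_*=\sqrt{\Omega T}$. Then $T=o(t_*)$ and $t_*=o(\Omega)$.

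**Lemma 5.1.** *For $\pi,\nu\in\mathscr P_0$, $\ V(\pi)-V(\nu)\le C\Omega\,[\Gamma(\pi,\nu)+\Gamma(\pi,\nu)^2]$.*

**Proof.** Let $W(\rho)=V(\rho)-\underline V\|\rho\|$. Then $|W(\rho)|\le2\Omega\rho(w)$. Also, $W$ satisfies (5) with the running cost $k-\alpha\underline V$, which is bounded by $C$. Let $\omega$ be the least constant such that

$$|W(\rho)-W(\rho')|\le\omega\|\rho-\rho'\|_w^{1/2}\quad\text{whenever }\rho(w)=\rho'(w)=1 .$$

It is finite because $W$ is Lipschitz. For general $\rho,\rho'$, integrating out one variable gives $\|\rho'(w)\rho-\rho(w)\rho'\|_w\le\Gamma(\rho,\rho')^2$. By homogeneity,

$$W(\rho)-W(\rho')\le\omega\,\Gamma(\rho,\rho')+2\Omega\|\rho-\rho'\|_w. \tag{12}$$

Now let $\rho(w)=\rho'(w)=1$ and $\zeta=\rho'-\rho$. Note that
$$\Gamma(\rho K_t,\rho'K_t)\le\Gamma(\rho K_t,\zeta^+K_t)+\Gamma(\rho K_t,\zeta^-K_t).$$
Apply (5) at time $t_*$ to both measures, with a control optimal for $\rho'$. By (12), (11) and (4),

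$$W(\rho)-W(\rho')\le C(t_*+\Omega)\|\zeta\|_w+o(1)\,\omega\|\zeta\|_w^{1/2}.$$

Since $\|\zeta\|_w\le2$, we get $\omega\le C\Omega+o(1)\omega$, and so $\omega\le C\Omega$. For probability measures, $\|\pi-\nu\|_w\le\Gamma(\pi,\nu)^2$. The claim follows from (12). □

We measure distance from the bottom and the top of the range of $V$ by the nonnegative homogeneous functions

$$A(\rho)=\frac{V(\rho)+\rho(w)-\underline V\|\rho\|}{\Omega},\qquad D(\rho)=\frac{\overline V\|\rho\|-V(\rho)+\rho(w)}{\Omega}.$$

We also need a Lipschitz substitute for $A$, namely

$$G(\rho)=\inf_{0\le\rho'\le\rho}\big[A(\rho')+\|\rho-\rho'\|\big].$$

The function $G$ is homogeneous, and $0\le G(\rho)\le\|\rho\|$. Writing $\rho'=f\rho$ with $0\le f\le1$ shows that it inherits superadditivity from $A$. It is thus monotone. Since $G(\rho+\tilde\rho)\le G(\rho)+\|\tilde\rho\|$, it is $1$-Lipschitz.

By Lemma 2.1(a) and (4), every control gives

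$$E_0D(\rho K_t)\le D(\rho)+Ct\|\rho\|/\Omega. \tag{13}$$

The same inequality holds for $A$ under a control optimal for $\rho$. Applying this to a nearly minimizing $\rho'$, we obtain for each $\rho$ a control with

$$E_0G(\rho K_t)\le G(\rho)+C(t+1)\|\rho\|/\Omega\quad\text{for all }t. \tag{14}$$

The next lemma says that a belief of high value and a belief of low value are nearly singular.

**Lemma 5.2.** *For $\pi,\nu\in\mathscr P_0$, $\ \|\pi\wedge\nu\|\le D(\pi)+G(\nu)+o(1)\sqrt{\pi(w)\nu(w)}$.*

**Proof.** By definition, $1\le D(\pi)+A(\nu)+(V(\pi)-V(\nu))/\Omega$. Lemma 5.1 gives $1\le D(\pi)+A(\nu)+C\Gamma(\pi,\nu)$, the case $\Gamma\ge1$ being trivial. By homogeneity,

$$\min(\|\rho\|,\|\rho'\|)\le D(\rho)+A(\rho')+C\Gamma(\rho,\rho').$$

Let $\nu'\le\nu$. Apply this inequality to $\pi K_{t_*}$ and $\nu'K_{t_*}$, under a control optimal for $\nu'$. The $P_0$-mean of the left side is at least $\|\pi\wedge\nu'\|$. By (11), (13) and the analogue of (13) for $A$,

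$$\|\pi\wedge\nu'\|\le D(\pi)+A(\nu')+o(1)\sqrt{\pi(w)\nu(w)}.$$

Add $\|\nu-\nu'\|$ and take the infimum over $\nu'$. □

Next, whatever the control, learning the current cell usually produces a belief of low value.

**Lemma 5.3.** *Uniformly over controls, $\pi(w)\le H^2$ and $s_0\ge H^{1/5}$,*

$$H\int_{s_0}^{s_0+1/H}E^\pi G\big(\pi_s(\cdot\mid J_s)\big)\,ds\to0 .$$

**Proof.** Put $g(z)=G(\delta_z)=\min(A(\delta_z),1)$. Let $\nu$ attain $\underline V$ to within $1$, so that $\nu(w)\le C$. Since $V(\mu)\ge\int V(\delta_z)\mu(dz)$, an optimal control for $\nu$ gives
$$E^\nu g(X(1))\le E^\nu A(\nu_1)\le C/\Omega.$$

The drift is bounded. By Girsanov's theorem and the Cauchy–Schwarz inequality, each of $Eg(X(1))$ and $Eg(X_0+B_1(1))$ is at most $C$ times the square root of the other, for any initial law and control. One direction gives $\int_{-R}^Rg\,dz\to0$ for every $R$. The other, applied from time $s_0-1$, then gives $E^\pi g(X(s_0))\to0$, because $E^\pi w(X(s_0-1))\le C$.

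Let $K^0_s$ be the kernel $K_s$ for zero drift. Its law under $P_0$ does not depend on the control. The quantity $E_0\|\delta_zK_s-\delta_zK_s^0\|$ is the distance between the laws of $(X(s),Y,Z)$ with and without drift. By Girsanov's theorem and (7), it is at most $C\sqrt s$. Comparison with the control in (14) now shows that, for every control and $s\le1/H$,

$$E_0G(\delta_zK_s)\le g(z)+o(1).$$

For $s_0\le s\le s_0+1/H$, let $\mu_s$ be the law of $X(s)$ given $X(s_0)$ and $\mathscr Y_s$. The preceding estimates give $E^\pi G(\mu_s)\to0$. By superadditivity,

$$E^\pi G(\mu_s(\cdot\mid J_s))=E^\pi\sum_JG(\mu_s|_J)\le E^\pi G(\mu_s)\to0 .$$

Finally, apply Lemma 4.2 conditionally on $\mathscr Y_{s_0}$, on the event $\{\pi_{s_0}(w)\le H^2\}$, whose probability tends to one. By (9), the time average of $E^\pi\|\mu_s(\cdot\mid J_s)-\pi_s(\cdot\mid J_s)\|$ tends to zero. As $G$ is Lipschitz, the claim follows. □

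**Theorem 5.1.** *Let $d=1$, and let $m$ satisfy the assumptions of Section 2 and (M). Then, for all large $H$,*

$$c\Big(\frac H{\log H}\Big)^2\le\Sigma(H)\le C\Big(\frac H{\log H}\Big)^2 .$$

**Proof.** The lower bound is Theorem 3.1. If the upper bound fails, there is a sequence as above. We shall select a belief of high value that contains as heavy a component of low value as possible, and then produce a heavier one.

Let $\lambda\to\infty$ so slowly that $\lambda\le\Omega/t_*$ and that $\lambda$ times the uniform bound in Lemma 5.3 still tends to zero. By a *triple* we mean measures $\rho^-\preceq\rho\preceq\rho^+$, with $\rho\neq0$, whose sum $\pi$ lies in $\mathscr P_0$. To a triple associate

$$p=\|\rho\|,\qquad q=(p-\lambda G(\rho))^+,\qquad \Phi=q^{5/2}/p\le p^{3/2}.$$

Let $S\le1$ be the supremum of $\Phi-(\Omega/t_*)D(\pi)$ over all triples.

*Step 1: triples from cells.* Cutting a law $\mu$ at the two ends of a cell of positive mass gives a triple. Let $\Phi^*(\mu)$ be the supremum of $\Phi$ over these triples.

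Given a control and $\pi$ with $\pi(w)\le H^2$, call $s$ *good* if $\lambda E^\pi G(\pi_s(\cdot\mid J_s))\le1/16$. By Lemma 5.3, good times fill a fraction $1-o(1)$ of each interval of length $1/H$ beyond $H^{1/5}$. Suppose that $s$ is good and that, with probability at least $3/4$, $X(s)$ lies in one of $n$ cells determined by $\mathscr Y_s$. Then

$$E^\pi\Phi^*(\pi_s)\ge cn^{-3/2}. \tag{15}$$

Indeed, $X(s)$ lies in such a cell of $\pi_s$-mass below $1/(4n)$ with probability at most $1/4$. Also, $\lambda G(\pi_s(\cdot\mid J_s))>1/2$ with probability at most $1/8$. So, with probability at least $3/8$, the cell $J_s$ has $p\ge1/(4n)$ and $q\ge p/2$.

Apply (15) to a law attaining $\overline V$ to within $1$, at a good time $s\in[H^{1/5},2H^{1/5}]$. By Lemma 2.1(b) and (4), we may take $n\le C/\varepsilon$. With (13), this gives

$$S\ge c\varepsilon^{3/2}-CH^{1/5}/t_*\ge2H^{-3/2}.$$

*Step 2: an extremal triple.* Fix a triple attaining $S$ to within $1/t_*$, and put $\nu=\rho/p$. Then
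$$\Phi\ge H^{-3/2},\qquad p\ge1/H,\qquad G(\nu)<1/\lambda,\qquad D(\pi)\le t_*/\Omega.$$
Use the control of (14) for $\rho$. Apply $K_s$ to the three components and divide by $\|\pi K_s\|$. By Lemma 4.1(b), this gives a triple $(\rho_s^-,p_s\nu_s,\rho_s^+)$ with sum $\pi_s$. Its parameters $p_s,q_s,\Phi_s$ satisfy

$$E^\pi p_s=p,\qquad E^\pi q_s\ge q-C\lambda p(s+1)/\Omega .$$

Let $f(x)=x+\frac12-\frac32x^{2/3}$. This function is convex and nonnegative, and vanishes only at $1$. Minimizing over $y\ge0$ shows that
$$y^{5/2}/x\ge\tfrac52y-x-\tfrac12+f(x).$$
Take $x=p_s/p$ and $y=q_s/q$. Since $\Phi p/q\le1$ and $\lambda/\Omega\le1/t_*$, we obtain

$$E^\pi\Phi_s\ge\Phi+\Phi\,E^\pi f(p_s/p)-C(s+1)/t_*. \tag{16}$$

On the other hand, $\Phi_s$ and $\Phi^*(\pi_s)$ are both at most $S+(\Omega/t_*)D(\pi_s)$. By Lemma 2.1(a) and the choice of the triple,

$$\max\{E^\pi\Phi_s,\ E^\pi\Phi^*(\pi_s)\}\le\Phi+\frac{1+s+E^\pi\pi_s(w)-\pi(w)}{t_*}. \tag{17}$$

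At $s=1$, (16), (17) and (4) give $\pi(w)\le C$. Hence $\nu(w)\le CH$.

Now put $t=T\Phi$. Then $t\ge H^{1/4}$ and $t/t_*=o(\Phi)$. By (16) and (17), $E^\pi f(p_t/p)\to0$ and

$$E^\pi\Phi^*(\pi_s)\le2\Phi,\qquad s\le t. \tag{18}$$

Thus $p_t/p\to1$ in probability. But $p_t/p$ is the density of $P^\nu$ with respect to $P^\pi$ on $\mathscr Y_t$. These laws therefore differ by $o(1)$ in total variation on $\mathscr Y_t$.

*Step 3: the two paths stay close.* Uniformly for $s\in[t/2,t]$, (13) and (14) give $E^\pi D(\pi_s)\to0$ and $E^\nu G(\nu_s)\to0$. Also, $E^\pi\pi_s(w)$ and $E^\nu\nu_s(w)$ are bounded. By Lemma 5.2 and Step 2,

$$O_s:=\|\pi_s\wedge\nu_s\|\to0$$

in mean under both laws, uniformly for these $s$. Since $p_s\le O_s$, it follows that $p\to0$, and hence $\Phi\to0$. By Lemma 4.1(c), $P^{\pi,\nu}(\varsigma\le t)\to0$.

Put $b=\varepsilon\Phi^{-7/12}$. Then $b\le\varepsilon H^{7/8}\le1$ and $b\sqrt t=\Phi^{-1/12}\to\infty$. By Lemma 4.3, there is a good time $s\in[t/2,t]$ with

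$$P^{\pi,\nu}(|X(s)-X'(s)|>b)\to0. \tag{19}$$

*Step 4: a heavier cell.* The measures $\rho_s^-\preceq\nu_s$ have densities, whose difference changes sign at most once. The same is true of $\nu_s\preceq\rho_s^+$. So there are $\mathscr Y_s$-measurable points $z^\pm\in[-\infty,\infty]$ with

$$\nu_s((-\infty,z^-])+\rho_s^-((z^-,\infty))=\|\rho_s^-\wedge\nu_s\|\le O_s,$$
$$\rho_s^+((-\infty,z^+))+\nu_s([z^+,\infty))=\|\rho_s^+\wedge\nu_s\|\le O_s .$$

The interval $(z^-,z^+)$ has $\nu_s$-mass at least $1-2O_s$ and $\pi_s$-mass at most $3O_s$. With probability tending to one, it contains $X'(s)$ but not $X(s)$. By (19), with probability tending to one, $X(s)$ is within $b$ of $z^-$ or $z^+$.

Hence (15) applies with $n\le Cb/\varepsilon=C\Phi^{-7/12}$. With (18), this yields $c\Phi^{7/8}\le2\Phi$, which contradicts $\Phi\to0$. □

Fix $\pi^*\in\mathscr P_0$. The upper bound passes to the upper and lower limits of $V_\alpha-V_\alpha(\pi^*)$ along any sequence $\alpha\to0$. These are the relative value functions considered in Borkar (2003).

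## 6. Faster growth

We first show that strictness in (M) cannot be dropped. In the example, the drift is flat near the announced estimate, so the controller learns only while paying for a bad estimate. The extra logarithm has the same origin as in Lai and Robbins (1985).

**Theorem 6.1.** *Let $d=1$, $U=[-\infty,\infty]$ and $m(x,u)=-\tanh(x-[x-u])$, where $[y]$ is the point of $[-1,1]$ nearest to $y$. Then $m$ satisfies the assumptions of Section 2, is nonincreasing in $x$, and has $\Sigma(H)\ge cH^2/\log H$ for large $H$.*

**Proof.** The properties of $m$ are immediate, with $L=1$. Take $\varepsilon,h,\ell$ as in Theorem 3.1(i), with $k=\ell(|x-u|)$, $t=H^3$ and $\alpha\le1/t$. Lemma 3.1 gives $v_t(\delta_0)\le1$.

Fix a control. Let $R_0,R_1$ be its expected undiscounted costs on $[0,t]$, starting from $0$ and $\varepsilon$ respectively. The drift is constant on $\{|x-u|\le1\}$, so
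$$|m(x+\varepsilon,u)-m(x,u)|\le\varepsilon k(x,u).$$
This extends to relaxed controls. For $\eta\equiv\varepsilon$, the relative entropy in Lemma 2.3 is thus at most $\varepsilon^2R_0/2$. Since $k(x,u)+k(x+\varepsilon,u)\ge1$, (7) gives

$$R_0+R_1\ge\tfrac12H^3\exp(-\varepsilon^2R_0/2).$$

So either $R_0\ge\varepsilon^{-2}\log H$ or $R_0+R_1\ge\frac12H^{5/2}$. Hence $v_t(\frac12\delta_0+\frac12\delta_\varepsilon)\ge cH^2/\log H$, and Lemma 2.2 applies. □

The second example uses a symmetric sensor, in the spirit of Kaijser (1975). It covers the dissipative drift $-x/\sqrt{1+|x|^2}$, for which the upper bound of Theorem 5.1 therefore fails when $d\ge5$.

**Theorem 6.2.** *Let $d\ge3$, and let $m$ be an odd, uncontrolled drift satisfying the assumptions of Section 2. Then $\Sigma(H)\ge c(H/\log H)^{d-2}$ for large $H$. The fixed cost $k=\frac12(1-\tanh a\,\tanh x_1)$ suffices.*

**Proof.** The matrix $\Theta(x)=xx^{\mathsf T}/\sqrt{|x|^2+\varepsilon^2}$ has first derivatives bounded by $C$ and second derivatives bounded by $C/\varepsilon$. So Lemma 3.1 applies to each entry of $\Theta(X)$, with some $M\ge d$ and the corresponding $\varepsilon$. Let $h=(H\phi(\Theta_{ij}))_{i,j}$. Its amplitude is $dH$, which affects only the constant. Put $t=c_1\varepsilon^{2-d}$ with $c_1$ small, and let $\alpha\le1/t$.

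Start from $\frac12(\delta_{e_1}+\delta_{-e_1})$. Since $h$ is even and $m$ is odd, the filter stays symmetric. Every control then has expected running cost $1/2$.

Now start from $e_1$. In the Hilbert–Schmidt norm,

$$\Big|\Theta(x)-\frac{xx^{\mathsf T}}{|x|}\Big|\le\varepsilon,\qquad \Big|\frac{xx^{\mathsf T}}{|x|}-\frac{yy^{\mathsf T}}{|y|}\Big|\ge\min_\pm|x\pm y| .$$

Hence Lemma 3.1 supplies a causal, piecewise constant $\hat X$ with $\min_\pm|\hat X\pm X|\le C_1\varepsilon$ on $[0,t]$, with probability $1-o(1)$. Take $\hat X(0)=e_1$, and at each jump choose the sign that brings $\hat X$ nearer to its previous value. This keeps $|\hat X-X|\le C_1\varepsilon$ as long as $|X|>3C_1\varepsilon$.

By the Gaussian upper bound for the transition density on times at most one (Aronson, 1967) and the Markov property, the density of $X(s)$ is bounded on $\{|x|\le1/2\}$ uniformly in $s>0$. It is bounded on all of $\mathbb R^d$ uniformly in $s\ge1$. Itô's formula for the harmonic function $|x|^{2-d}$ now gives

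$$(3C_1\varepsilon)^{2-d}\,P\Big(\inf_{s\le t}|X(s)|\le3C_1\varepsilon\Big)\le1+C\,E\int_0^t|X(s)|^{1-d}ds\le C(1+t).$$

So the estimate fails with probability at most $Cc_1+o(1)$.

The density bound and (4) also give $E\tanh^2X_1(s)\ge c$ for $s\ge1$. For small $c_1$, the action $a=\hat X_1$ therefore has expected running cost at most $\frac12-c$ on $[1,t]$. Lemma 2.2 completes the proof. □

We have not proved matching upper bounds for Theorem 3.1(ii), Theorem 6.1 or Theorem 6.2. The exact order of $\Sigma(H)$ for $d\ge2$, and for scalar drifts that violate (M), is not determined here.
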